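\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\En}{\mathbb E_n}
\newcommand{\EN}{\mathbb E_N}
\newcommand{\Em}{\mathbb E_m}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\tX}{\widetilde X}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\wh}{\widehat}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\san}{\mathrm{san}}

\title{A short proof of asymptotic normality for score-aware
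prediction-powered inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score-aware nonparametric estimator of Lu, He and Li corrects a generalized
linear model (GLM) fit by means of unlabelled data, external predictions and a
growing spline basis in an estimated index. Their main theorem states that it
is asymptotically normal and that its asymptotic covariance trace does not
exceed that of the labelled-only fit. We give a short, self-contained proof
under the same assumptions. A B-spline basis vector lies in the unit ball
whatever its dimension, so a single elementary bound on sample averages
controls every estimated quantity. Consistency of the fitted coefficients then
suffices, as it does for a fixed number of control variates. The argument needs
no orthonormalization of the basis, no term-by-term expansion of the normal
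equations and no empirical process theory. It also yields consistency of the
variance estimator.
\end{abstract}

\section{Introduction}

When outcomes are costly to observe, predictions from an external model allow
unlabelled units to contribute to estimation. Prediction-powered inference
(\texttt{PPI}) uses a labelled sample to remove the bias of such predictions
\citep{ppi}. Later methods tune the correction to the data in order to avoid a
loss of efficiency \citep{ppipp,gan}, and \citet{ji} identified the optimal
correction. For generalized linear models (GLMs), \citet{lu} proposed the
score-aware nonparametric (SAN) estimator, which builds the correction from $K$
spline functions of an estimated scalar index. With $n$ labelled units and
$K^5/n\to0$, their Theorem~1 gives asymptotic normality and an efficiency
guarantee.

The SAN correction is a control variate with fitted coefficients. For a fixed
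number of known control functions, any consistent estimate of the coefficients
leaves the limit distribution unchanged \citep{glynn}. \citet{portier} allowed
that number to grow under a leverage condition, and \citet{xu} used growing
bases in semi-supervised estimation; in both, the basis is specified in advance.
More recently, \citet{cherno} studied variance-minimizing predictors for linear
functionals, using cross-fitting or conditions on complexity or stability. For
the SAN estimator, one labelled sample determines the basis, the response, the
weight matrix and the coefficients. The only earlier proof that we know for this
estimator is that of \citet{lu}, which orthonormalizes the basis and follows
each source of error separately.

We give a simpler proof of the full theorem, based on three observations. First,
once the inverse Hessian is counted as a nuisance parameter, the correction is
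an unweighted least-squares fit, and both sides of its normal equations are
blocks of one covariance matrix. Second, if the basis is left unnormalized, this
matrix, the sample means and their derivatives all obey the same dimension-free
bound. The use of Frobenius norms to obtain such bounds is familiar from kernel
methods \citep{rosasco}. Third, the condition $K^5/n\to0$ is just what the
simplest perturbation bound for a linear system needs to make the coefficients
consistent. The classical argument for control variates then applies.
Section~\ref{sec:compare} records what is removed from the original proof and
what is retained.

We write $\|\cdot\|$ for both the Euclidean norm and the Frobenius norm, so that
$\|H_1H_2\|\le\|H_1\|\|H_2\|$. The least eigenvalue of a symmetric matrix is
$\lambda_{\min}$, weak convergence is $\rightsquigarrow$, and $\Op$ and $\op$
apply to vectors and matrices through their norms. Constants denoted by $C$ do
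not depend on the sample sizes or on $K$.

\section{Prediction-powered estimation of GLM coefficients}
\label{sec:setting}

The definitions in this section are those of \citet{lu}.

\subsection{Sampling scheme and labelled-only estimator}

Let $Y$ be an outcome, $f$ a scalar prediction of it, and
$\tX=(1,X^\top)^\top\in\mathbb R^p$ a covariate vector, with $p$ fixed. Let $A$
be the cumulant function of a working GLM with canonical link; in particular,
$A$ is convex. For $\theta$ in a convex set $\Theta\subseteq\mathbb R^p$, put
\[
 \mu_\theta=A'(\tX^\top\theta),\qquad
 \psi_\theta=\tX(Y-\mu_\theta),\qquad
 \dot\psi_\theta=-\tX(\partial_\theta\mu_\theta)^\top
 =-A''(\tX^\top\theta)\tX\tX^\top .
\]
The target $\theta^*$ is the unique root of $\E\psi_\theta$ in the interior of
$\Theta$, and the model may be misspecified. Write $\psi^*=\psi_{\theta^*}$ and
$J=-\E\dot\psi_{\theta^*}$.

\begin{assumption}
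\label{ass:sampling}
Units $1,\ldots,n+N$ are independent. Each of the first $n$ supplies a copy of
$(Y,f,X)$, and each of the remaining $N$ supplies a copy of $(f,X)$.
\end{assumption}

Let $\En$ and $\EN$ denote averages over these two groups, and set
$\Delta_n=\EN-\En$ and $\rho_n=n/(n+N)$. All limits are taken as $n,N\to\infty$
with $\rho_n\to\rho\in[0,1)$, so that $n/N\to\rho/(1-\rho)$. Centring is denoted
by $\cC H=H-\E H$ and $\cC_nH=H-\En H$. The labelled-only estimator
$\wh\theta_\lab$ is a root of $\En\psi_\theta$. We write
$\wh\psi=\psi_{\wh\theta_\lab}$ and $\wh J=-\En\dot\psi_{\wh\theta_\lab}$.

The \texttt{PPI} covariance associated with a square-integrable predicted score
$h=h(f,X)$ is
\begin{equation}
 \Sigma(h)=J^{-1}\Bigl\{\Cov(\psi^*-h)+\frac{\rho}{1-\rho}\Cov(h)\Bigr\}J^{-\top},
 \label{eq:Sigma}
\end{equation}
and the labelled-only benchmark is $\Sigma_\lab=\Sigma(0)$.

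\subsection{The score-aware nonparametric estimator}

For a prespecified measurable one-to-one map $\tau$, let
$\tQ=\{1,\tau(f),X^\top\}^\top$ and $S_\gamma=A'(\tQ^\top\gamma)$. Let $\gamma^*$
be the unique root of $\E\{\tQ(Y-S_\gamma)\}$, and let $\wh\gamma$ minimize
$\En\{A(\tQ^\top\gamma)-Y\tQ^\top\gamma\}$. Given a B-spline basis $b_K$ of fixed
or growing dimension $K=K_n$, define
\[
 B=\tX[\mu_{\theta^*},\ b_K(S_{\gamma^*})^\top],\qquad
 \wh B=\tX[\mu_{\wh\theta_\lab},\ b_K(S_{\wh\gamma})^\top].
\]
Here and below we suppress the dependence on $K$ where possible. With
$M=J^{-\top}J^{-1}$ and $\wh M=\wh J^{-\top}\wh J^{-1}$, put
\begin{align*}
 G&=\E\{(\cC B)^\top M\,\cC B\},
 &d&=\E\{(\cC B)^\top M\,\cC\psi^*\},\\
 \wh G&=\En\{(\cC_n\wh B)^\top\wh M\,\cC_n\wh B\},
 &\wh d&=\En\{(\cC_n\wh B)^\top\wh M\,\cC_n\wh\psi\}.
\end{align*}
The oracle score is $h_K=B\beta_K$, where $\beta_K$ minimizes
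$\tr\{\Sigma(B\beta)\}$ over $\beta$. The SAN estimator is
\begin{equation}
 \wh\theta_\san=\wh\theta_\lab+\wh J^{-1}(\Delta_n\wh B)\wh\beta,
 \qquad\text{where}\quad \wh G\wh\beta=(1-\rho_n)\wh d.
 \label{eq:san}
\end{equation}
With $\wh V_m$ denoting the empirical covariance under $\Em$, $m\in\{n,N\}$, its
variance estimator is
\[
 \wh\Sigma=\frac{n}{n-2p-K-2}\,
 \wh J^{-1}\Bigl\{\wh V_n(\wh\psi-\wh B\wh\beta)
 +\frac nN\wh V_N(\wh B\wh\beta)\Bigr\}\wh J^{-\top}.
\]

\section{A least-squares representation}
\label{sec:ls}

We collect the preliminary estimates into one parameter $\eta=(\theta,\gamma,L)$
of fixed dimension, where $L$ is a $p\times p$ matrix, and place the basis and
the score side by side:
\[
 W_\eta=L\tX[\mu_\theta,\ b_K(S_\gamma)^\top,\ Y-\mu_\theta].
\]
At $\eta^*=(\theta^*,\gamma^*,J^{-1})$ and
$\wh\eta=(\wh\theta_\lab,\wh\gamma,\wh J^{-1})$, this matrix equals
\[
 W=[Z,\ \varphi]=[J^{-1}B,\ J^{-1}\psi^*],\qquad
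 \wh W=[\wh Z,\ \wh\varphi]=[\wh J^{-1}\wh B,\ \wh J^{-1}\wh\psi],
\]
respectively. The weights $M$ and $\wh M$ are now absorbed: $[G,d]$ and
$[\wh G,\wh d]$ are obtained by deleting the last row of
\begin{equation}
 \E(W^\top W)-(\E W)^\top\E W
 \qquad\text{and}\qquad
 \En(\wh W^\top\wh W)-(\En\wh W)^\top\En\wh W.
 \label{eq:blocks}
\end{equation}
In terms of $\wh a=\wh\beta/(1-\rho_n)$, definition \eqref{eq:san} becomes
\begin{equation}
 \wh\theta_\san=\wh\theta_\lab+(1-\rho_n)(\Delta_n\wh Z)\wh a,
 \qquad \wh G\wh a=\wh d.
 \label{eq:ls}
\end{equation}
Thus $\wh a$ is the least-squares coefficient of $\cC_n\wh\varphi$ on
$\cC_n\wh Z$. Proposition~\ref{prop:ls} is the population counterpart, and is a
form of Proposition~1 of \citet{lu}.

\begin{proposition}
\label{prop:ls}
Let $\psi^*$ and $B$ be square-integrable, and let $J$ and $G$ be invertible. Put
$a=G^{-1}d$ and $u_K=(\cC Z)a$. Then $\beta_K=(1-\rho)a$, and
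\begin{equation}
 \E\|\varphi-u_K\|^2+a^\top Ga=\tr(\Sigma_\lab).
 \label{eq:pyth}
\end{equation}
\end{proposition}

Both terms on the left of \eqref{eq:pyth} are therefore at most
$\tr(\Sigma_\lab)$. The bound on the first gives the efficiency guarantee, and
the bound on the second controls the size of $a$.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Limit distribution and efficiency guarantee}

The following conditions restate Assumptions~2 and~3 of \citet{lu}.

\begin{assumption}
\label{ass:reg}
\leavevmode
\begin{enumerate}
\item[(i)] $J$ is invertible and $\|\wh\gamma-\gamma^*\|=\Op(n^{-1/2})$.

\item[(ii)] Almost surely, $\mu_\theta$ and $S_\gamma$ are of class $C^2$ on
fixed open neighbourhoods $\cU_\theta\subseteq\Theta$ of $\theta^*$ and
$\cU_\gamma$ of $\gamma^*$, and throughout these sets
\[
 |\mu_\theta|+\|\partial_\theta\mu_\theta\|+\|\partial^2_\theta\mu_\theta\|\le D,
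 \qquad
 \|\partial_\gamma S_\gamma\|^2+\|\partial_\gamma^2S_\gamma\|\le D,
\]
for a random variable $D\ge1$ satisfying $\E\{\|\tX\|^4(|Y|^4+D^4)\}<\infty$.

\item[(iii)] Almost surely, $S_\gamma$ lies in a fixed interval $[s_-,s_+]$ for
every $\gamma\in\cU_\gamma$. The B-splines in $b_K$ have fixed degree $r\ge2$ and
deterministic knots. The endpoints $s_-$ and $s_+$ have multiplicity $r+1$, and
simple interior knots cut the interval into $K-r$ pieces whose length ratios are
bounded uniformly in $K$.

\item[(iv)] $\lambda_{\min}(G)\ge c_G/K$ for a fixed $c_G>0$.

\item[(v)] $K^5/n\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:limit}
There is a centred, square-integrable vector $h_\infty$ such that
$\E\|\cC h_K-h_\infty\|^2\to0$ and $\Sigma(h_\infty)$ is positive definite.
\end{assumption}

\begin{theorem}[\citealp{lu}]
\label{thm:main}
Under Assumptions~\ref{ass:sampling}--\ref{ass:limit}, as $n,N\to\infty$ with
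$\rho_n\to\rho\in[0,1)$,

(i) $\sqrt n(\wh\theta_\san-\theta^*)\rightsquigarrow
\mathcal N\{0,\Sigma(h_\infty)\}$, and

(ii) $\tr\{\Sigma(h_\infty)\}\le\tr(\Sigma_\lab)$.
\end{theorem}

The proof rests on a count of powers of $K$. The normal equations in
\eqref{eq:ls} are estimated with error $\Op(K/\sqrt n)$, the inverse of $G$
magnifies errors by $O(K)$, and the solution $a$ has norm $O(K^{1/2})$. The
product of these orders is $(K^5/n)^{1/2}$, which vanishes by condition~(v).
Since $\sqrt n\Delta_nZ=\Op(1)$ however many columns $Z$ has, no sharper bound on
$\wh a-a$ is needed.

The same bounds recover the result of \citet{lu} on variance estimation.

\begin{corollary}
\label{cor:var}
In the setting of Theorem~\ref{thm:main}, $\wh\Sigma=\Sigma(h_\infty)+\op(1)$.
Hence, for each fixed $c\ne0$, Wald intervals for $c^\top\theta^*$ based on
$\wh\theta_\san$ and $\wh\Sigma$ attain their nominal coverage in the limit.
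\end{corollary}

\begin{remark}
\citet{lu} allow redundant columns of $B$ to be dropped. Dropping the same
columns of $W_\eta$ cannot increase its norm or that of its derivatives, so the
proof covers that case unchanged.
\end{remark}

\subsection{Comparison with the original argument}
\label{sec:compare}

\citet{lu} work with the orthonormalized basis $(\cC Z)G^{-1/2}$, whose mean
squared norm is $K+1$. Their Lemma~S2 expands $\wh G$ into six terms and $\wh d$
into five, and bounds these by moving between operator and Frobenius norms. Their
Lemma~S3 then controls the fitted score through a Taylor expansion of the
normalized basis, whose centring also depends on the parameter. We replace these
two lemmas by Steps~2 and~3 of the proof of Theorem~\ref{thm:main}, both of which
are read off the single bound \eqref{eq:master}. The normalization, the two
expansions, the separate analysis of $\wh M$ and the differentiation under the
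expectation all disappear. Our intermediate rate for the coefficients is cruder
than theirs, but the resulting remainder has the same order, $(K^5/n)^{1/2}$.

We retain the standard spline derivative bounds, the projection bound in
\eqref{eq:pyth} and the closing passage to the limit, all of which appear in
\citet{lu}. Like them, we locate the labelled-only estimator by convexity; see
\citet{hjort} for that method. Lemma~\ref{lem:avg} is a quantitative version of
the usual plug-in law of large numbers \citep{newey}. Beyond calculus and linear
algebra, the proof takes as known only the classical limit theorems and the
textbook properties of B-splines stated in Section~\ref{supp:lemmas}.

\section*{Supplementary material}

Complete proofs of all the statements above are given after the references.

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
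\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs}

We may suppose that all $n+N$ units carry independent copies of $(Y,D,f,X)$,
since attaching unused variables to the unlabelled units does not change the law
of any estimator.

\subsection{Proof of Proposition~\ref{prop:ls}}

\begin{proof}
Expanding the covariances in \eqref{eq:Sigma} gives
\begin{equation}
 \Sigma(h)=\rho\,\Sigma_\lab
 +(1-\rho)\Cov\Bigl(\varphi-\frac{J^{-1}\cC h}{1-\rho}\Bigr).
 \label{eq:mix}
\end{equation}
As $\E\varphi=0$, it follows that $\beta_K/(1-\rho)$ minimizes
$\E\|\varphi-(\cC Z)v\|^2$ over $v$. The normal equations are $Gv=d$, so the
minimizer is $a$, and \eqref{eq:pyth} is Pythagoras' theorem for this projection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Two lemmas are needed, both proved in Section~\ref{supp:lemmas}.

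\begin{lemma}
\label{lem:avg}
Let $H_t$ be a matrix-valued function of one observation, indexed by $t$ in a
ball with centre $t^*$. Suppose that, almost surely, for all $t$,
\[
 \|H_{t^*}\|\le F_0,\qquad \|H_t-H_{t^*}\|\le\Lambda F_0\|t-t^*\|,
\]
where $F_0$ is a fixed square-integrable variable. The function $H_t$, its
dimensions and the number $\Lambda$ may depend on $n$. Then, for $m\in\{n,N\}$,
there is a variable $R_n=\Op(1)$ such that, for all $t$,
\[
 \|\Em H_t-\E H_{t^*}\|\le R_n\bigl(n^{-1/2}+\Lambda\|t-t^*\|\bigr).
\]
\end{lemma}

Fix an open ball $\cU\subseteq\cU_\theta\times\cU_\gamma\times\mathbb R^{p\times p}$
centred at $\eta^*$, and let $\partial_j$ denote differentiation in the $j$th
coordinate of $\eta$. For a sufficiently large constant $C$, put
$F=C\|\tX\|(|Y|+D)$, so that $\E F^4<\infty$.

\begin{lemma}
\label{lem:smooth}
Under Assumption~\ref{ass:reg}, almost surely $W_\eta$ is of class $C^1$ on
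$\cU$, and each of $H_\eta=W_\eta$ and $H_\eta=K^{-1}\partial_jW_\eta$ satisfies
\[
 \|H_\eta\|\le F,\qquad \|H_\eta-H_{\eta'}\|\le KF\|\eta-\eta'\|
 \qquad(\eta,\eta'\in\cU).
\]
The same bounds hold for $H_\eta=W_\eta^\top W_\eta$ with $2F^2$ in place of $F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: The preliminary estimates.}
Apply Lemma~\ref{lem:avg} to $\dot\psi_\theta$, with $F_0=\|\tX\|D$ and
$\Lambda=1$. For $\theta$ in a fixed ball around $\theta^*$, it gives
\begin{equation}
 \|\En\dot\psi_\theta+J\|\le R_n\bigl(n^{-1/2}+\|\theta-\theta^*\|\bigr).
 \label{eq:hess}
\end{equation}
Integrating along segments, we have, uniformly over $\|v\|\le n^{-1/4}$,
\begin{equation}
 \En\psi_{\theta^*+v}=\En\psi^*-\{J+\op(1)\}v.
 \label{eq:score}
\end{equation}
Here $\En\psi^*=\Op(n^{-1/2})$, and $J$ is positive definite because it is
invertible and $A''\ge0$. With probability tending to one, therefore,
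$v^\top\En\psi_{\theta^*+v}<0$ on the whole sphere $\|v\|=n^{-1/4}$. On this
event the convex function $\En\{A(\tX^\top\theta)-Y\tX^\top\theta\}$, whose
gradient is $-\En\psi_\theta$, has positive outward slope on the sphere. It thus
has a stationary point inside the sphere and none elsewhere. Taking
$v=\wh\theta_\lab-\theta^*$ in \eqref{eq:score} yields
\begin{equation}
 \sqrt n(\wh\theta_\lab-\theta^*)=\sqrt n\,\En\varphi+\op(1).
 \label{eq:lab}
\end{equation}
Now \eqref{eq:hess} gives $\wh J-J=\Op(n^{-1/2})$. Matrix inversion is smooth at
$J$, so Assumption~\ref{ass:reg}(i) implies $\wh\eta-\eta^*=\Op(n^{-1/2})$.

We work from now on with $\wh\eta\in\cU$, which has probability tending to one.
Put $\eta_x=\eta^*+x(\wh\eta-\eta^*)$. By Lemmas~\ref{lem:avg}
and~\ref{lem:smooth}, for $m\in\{n,N\}$,
\begin{equation}
 \sup_{0\le x\le1}\|\Em H_{\eta_x}-\E H_{\eta^*}\|=\Op(K/\sqrt n),
 \qquad
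 H_\eta\in\{W_\eta,\ W_\eta^\top W_\eta,\ K^{-1}\partial_jW_\eta\}.
 \label{eq:master}
\end{equation}

\smallskip\noindent\textit{Step 2: Consistency of the coefficients.}
Since $\|\E W\|\le\E F$ and $K/\sqrt n\to0$, the first two cases of
\eqref{eq:master}, inserted in \eqref{eq:blocks}, give
\[
 \|\wh G-G\|+\|\wh d-d\|=\Op(K/\sqrt n).
\]
This is $\op(1/K)$ by Assumption~\ref{ass:reg}(v). Hence, by
Assumption~\ref{ass:reg}(iv), $\lambda_{\min}(\wh G)\ge c_G/(2K)$ with
probability tending to one. The same assumption and \eqref{eq:pyth} give
$\|a\|^2\le K\tr(\Sigma_\lab)/c_G$. From the identity
$\wh G(\wh a-a)=(\wh d-d)-(\wh G-G)a$, we conclude that
\begin{equation}
 \|\wh a-a\|=\Op\Bigl(K\cdot\frac K{\sqrt n}\cdot K^{1/2}\Bigr)=\op(1),
 \qquad \|\wh a\|=\Op(K^{1/2}).
 \label{eq:coef}
\end{equation}

\smallskip\noindent\textit{Step 3: Replacing the fitted correction.}
In the third case of \eqref{eq:master}, both sample averages are close to the
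same expectation. Therefore
$\sup_x\|\Delta_n\partial_jW_{\eta_x}\|=\Op(K^2/\sqrt n)$, and
\[
 \sqrt n\,\Delta_n(\wh W-W)
 =\sum_j\sqrt n(\wh\eta_j-\eta_j^*)\int_0^1\Delta_n\partial_jW_{\eta_x}\,dx
 =\Op(K^2/\sqrt n),
\]
the sum having a fixed number of terms. Likewise, Lemma~\ref{lem:avg} at $t=t^*$
gives $\sqrt n\,\Delta_nW=\Op(1)$. Both bounds pass to the submatrices $\wh Z-Z$
and $Z$. Since $\Delta_nu_K=(\Delta_nZ)a$, \eqref{eq:coef} shows that
\begin{equation}
\begin{aligned}
 \sqrt n\{(\Delta_n\wh Z)\wh a-\Delta_nu_K\}
 &=\{\sqrt n\,\Delta_n(\wh Z-Z)\}\wh a+(\sqrt n\,\Delta_nZ)(\wh a-a)\\
 &=\Op\{(K^5/n)^{1/2}\}=\op(1).
\end{aligned}
\label{eq:replace}
\end{equation}

\smallskip\noindent\textit{Step 4: Passing to the limit.}
By Proposition~\ref{prop:ls}, $u_K=J^{-1}\cC h_K/(1-\rho)$. By
Assumption~\ref{ass:limit}, it converges in mean square to
$u=J^{-1}h_\infty/(1-\rho)$, which may therefore be taken to be a function of
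$(f,X)$. Independence of the units gives
\[
 \E\|\sqrt n\,\Delta_n(u_K-u)\|^2=(1+n/N)\E\|u_K-u\|^2\to0,
\]
and similarly $\sqrt n\,\Delta_nu=\Op(1)$. Combining these facts with
\eqref{eq:ls}, \eqref{eq:lab}, \eqref{eq:replace} and $\rho_n\to\rho$,
\begin{align*}
 \sqrt n(\wh\theta_\san-\theta^*)
 &=\sqrt n\{\En\varphi+(1-\rho)\Delta_nu\}+\op(1)\\
 &=J^{-1}\bigl\{\sqrt n\,\En(\psi^*-h_\infty)
   +(n/N)^{1/2}\sqrt N\,\EN h_\infty\bigr\}+\op(1).
\end{align*}
The central limit theorem for the two independent samples proves (i). Finally,
\eqref{eq:pyth} gives
$\E\|\varphi-u\|^2=\lim\E\|\varphi-u_K\|^2\le\tr(\Sigma_\lab)$, and taking the
trace of \eqref{eq:mix} at $h=h_\infty$ proves (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:var}}

\begin{proof}
Let $g=(1-\rho)u=J^{-1}h_\infty$ and $\wh g=(1-\rho_n)\{\wh Z\wh a-(\E Z)a\}$.
Empirical covariances ignore additive constants, and $K/n\to0$, so
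\[
 \wh\Sigma=\{1+o(1)\}\{\wh V_n(\wh\varphi-\wh g)+(n/N)\wh V_N(\wh g)\}.
\]
Moreover,
\[
 \wh g-g=(1-\rho_n)\{(\wh Z-Z)\wh a+Z(\wh a-a)+(u_K-u)\}+(\rho-\rho_n)u.
\]
By Lemma~\ref{lem:smooth} and \eqref{eq:coef}, each of $(\wh Z-Z)\wh a$,
$Z(\wh a-a)$ and $\wh\varphi-\varphi$ has norm at most $F$ times an $\op(1)$
factor common to all units. Also $\Em\|u_K-u\|^2=\op(1)$ by Markov's inequality.
Hence $\Em\|\wh g-g\|^2$ and $\En\|\wh\varphi-\varphi\|^2$ are $\op(1)$. By the
Cauchy--Schwarz inequality, replacing $(\wh\varphi,\wh g)$ by $(\varphi,g)$
changes the two empirical covariances by $\op(1)$. The law of large numbers then
gives $\wh\Sigma=\Sigma(h_\infty)+\op(1)$. The coverage statement follows from
Theorem~\ref{thm:main}(i) and Slutsky's theorem, because
$c^\top\Sigma(h_\infty)c>0$.
\end{proof}

\subsection{Proofs of the two lemmas}
\label{supp:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
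By the triangle inequality, we may take
$R_n=\sqrt n\|\Em H_{t^*}-\E H_{t^*}\|+\Em F_0$. Summing the variances of the
entries gives $\E\|\Em H_{t^*}-\E H_{t^*}\|^2\le\E F_0^2/m$. Since $n/m$ is
bounded, so is $\E R_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We use the following properties of the B-splines $\pi_{k,q}$ of degree $q\le r$
on the knot sequence $(\xi_k)$ \citep[Chapters IX and X]{deboor}. For each $q$
they are nonnegative and sum to at most one. For $q\ge1$, away from the knots,
\[
 \pi_{k,q}'=\frac{q\,\pi_{k,q-1}}{\xi_{k+q}-\xi_k}
 -\frac{q\,\pi_{k+1,q-1}}{\xi_{k+q+1}-\xi_{k+1}},
\]
where terms with a zero denominator are omitted. Lastly, $b_K=(\pi_{k,r})_k$ is
of class $C^1$ on $[s_-,s_+]$, since $r\ge2$ and the interior knots are simple.

By Assumption~\ref{ass:reg}(iii), each nonzero denominator above is at least
$1/(CK)$. Using the formula once and twice gives
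$\sum_k|\pi_{k,r}'|\le CK$ and $\sum_k|\pi_{k,r}''|\le CK^2$ away from the knots.
Thus $\|b_K\|\le1$, $\|b_K'\|\le CK$, and $b_K'$ is $CK^2$-Lipschitz.

Write $W_\eta=L\tX w_\eta$, where
$w_\eta=[\mu_\theta,\ b_K(S_\gamma)^\top,\ Y-\mu_\theta]$, and let $T=|Y|+D$.
Then $\|w_\eta\|\le3T$ and
\[
 \partial_jw_\eta=[\partial_j\mu_\theta,\
 b_K'(S_\gamma)^\top\partial_jS_\gamma,\ -\partial_j\mu_\theta].
\]
By Assumption~\ref{ass:reg}(ii), on $\cU$ we have $|\partial_j\mu_\theta|\le D$
and $|\partial_jS_\gamma|\le D^{1/2}$, both of these derivatives are
$D$-Lipschitz, and $S_\gamma$ is $D^{1/2}$-Lipschitz. Hence $\partial_jw_\eta$ is
bounded by $CKT$ and has Lipschitz constant at most $C(D+K^2D+KD)\le CK^2T$. In
particular, $w_\eta$ is $CKT$-Lipschitz.

Finally, $\partial_jW_\eta=(\partial_jL)\tX w_\eta+L\tX\partial_jw_\eta$, where
$\partial_jL$ is constant and $L$ is bounded and $1$-Lipschitz on $\cU$. This
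gives the bounds for $W_\eta$ and $K^{-1}\partial_jW_\eta$. Those for
$W_\eta^\top W_\eta$ follow from $\|W_\eta^\top W_\eta\|\le F^2$ and
$\|W_\eta^\top W_\eta-W_{\eta'}^\top W_{\eta'}\|\le2F\|W_\eta-W_{\eta'}\|$.
\end{proof}

\end{document}
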